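# Minimax change-point detection for multivariate variability without distributional assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth ranks are used to detect changes in the variability of multivariate data, but the existing theory assumes that the change moves the mean rank. We prove that it does for Mahalanobis depth, and we determine how many observations are needed to see it. By a change in variability we mean that every norm of an observation moves stochastically in the same direction, and that some unknown norm moves by a fixed amount. In dimension $d$, the minimax sample size for detection is of order $d$ for symmetric log-concave data, $d^2$ for a heavy-tailed class containing the multivariate Cauchy law, and $d^3$ for arbitrary distributions. Without the ordering it is exponential in $d$. Robust Mahalanobis depth ranks attain the first two rates. A scan over halfspaces attains the third, and also recovers multiple change-points with the optimal location error $d^2$. The upper bounds rest on a moment-free inequality showing that, between ordered distributions, a difference on any symmetric convex set is visible on a halfspace, at the sharp cost of a factor $d$.

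## 1 Introduction

Many multivariate sequences keep their centre while their spread changes. Asset returns become more volatile in a crisis, and measurements from a production line scatter as a machine wears. Such data are often heavy tailed, so the covariance matrix may describe the change poorly or may not exist.

Chenouri et al. (2020) and Ramsay and Chenouri (2021) address this by ranking the observations by their depth in the combined sample and searching for changes in the mean rank. The latter paper proves consistency in fixed dimension, for a fixed number of changes, with location error $N^\phi$ for any $\phi>1/2$. It argues informally that a change in variability must move the mean rank, because depth regions are convex and share a centre. Its theorems then take this as an assumption. Two questions remain: which changes are certain to be detected, and how does the difficulty depend on the dimension and the tails?

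The informal argument suggests a definition. Call $G$ an expansion of $F$ if it gives no more mass than $F$ to any symmetric convex set. This is the peakedness order of Birnbaum (1948) and Sherman (1955). We measure the size of an expansion on the convex set where it is most visible. Convex sets have infinite VC dimension, and for unordered pairs, detecting a difference on an unknown convex set takes exponentially many observations in $d$. We show that the order removes this curse of dimensionality, and we find the exact rates for changes of fixed size.

| Distributions | Minimax sample size | Attained by |
|---|---|---|
| Symmetric log-concave | $d$ | depth ranks |
| Regular, allowing multivariate $t$ and Cauchy | $d^2$ | depth ranks |
| Arbitrary | $d^3$ | halfspace scan |

Depth rank tests were developed by Liu and Singh (1993), Li and Liu (2004), Zuo and He (2006) and Chenouri and Small (2012), whose theory is for fixed $d$. Cui et al. (2025) give finite-sample error control for ranks of general scores. Their localization guarantee is again stated in terms of the shift in mean rank. Ray Choudhury and Xie (2026) and Zhao and Feng (2026) treat high-dimensional data nonparametrically, through the coordinate marginals.

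The closest minimax results require light tails. For sub-Gaussian data and covariance changes of fixed operator norm, Wang et al. (2021) show that segments of length of order $d$ are necessary and that order $d\log N$ suffices. De et al. (2023) show that order $d$ observations are necessary and sufficient to distinguish $\mathcal N(0,I)$ from its truncation to an unknown symmetric convex set. Their test uses the Euclidean norm to see an arbitrary convex set, as our first method does. Their separation is in total variation, and their proof uses the known Gaussian null.

Our main inequality is a localized form of the classical fact that laws in convex order with equal second moments coincide (a consequence of Strassen, 1965). It yields a Cramér–Wold inequality that is linear in the discrepancy. For unordered laws, the best Hölder exponent in the Wasserstein version of such an inequality is of order $1/d$ (Bobkov and Götze, 2024).

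Section 2 gives the model and the two population inequalities. Section 3 describes the algorithms. Section 4 contains their guarantees and the matching lower bounds. All proofs are in Appendix A.

## 2 Preliminary material

### 2.1 Depth functions and mean ranks

A depth function assigns to each distribution $F$ on $\mathbb R^d$ a measurable function $\mathcal D(\cdot\,;F)$ whose large values mark central points. For a fixed function $\mathcal D$ and independent $X\sim F$, $Y\sim G$, put
$$\rho_{\mathcal D}(F,G)=\Pr(\mathcal D(X)>\mathcal D(Y))+\tfrac12\Pr(\mathcal D(X)=\mathcal D(Y))-\tfrac12 .$$
This is the expected difference in mean rank between a sample from $F$ and one from $G$, divided by the combined sample size. Assumption 4 of Ramsay and Chenouri (2021) requires it to be nonzero for neighbouring segments.

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for its closed unit ball. For positive definite $\Sigma$, let $\|x\|_\Sigma^2=x^\top\Sigma^{-1}x$. The Mahalanobis depth about the origin is $\mathcal D_\Sigma(x)=1/(1+\|x\|_\Sigma^2)$.

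### 2.2 The data model, expansions and their effect on depth ranks

We observe independent $X_1,\dots,X_N\in\mathbb R^d$. There are unknown integers $0=k_0<k_1<\dots<k_{\ell+1}=N$ such that $X_i\sim F_j$ for $k_{j-1}<i\le k_j$. Let $\Delta=\min_j(k_j-k_{j-1})$. Let $\mathcal K$ be the class of closed convex sets with $K=-K$.

**Definition 1 (Expansion).** $G$ is an *expansion* of $F$ if $F(K)\ge G(K)$ for all $K\in\mathcal K$. For $\eta,\delta\in(0,1]$, it is an *$(\eta,\delta)$-expansion* if in addition
$$F(K)-G((1+\eta)K)\ge\delta\quad\text{for some }K\in\mathcal K. \tag{1}$$

Thus every norm of $Y\sim G$ is stochastically at least as large as the same norm of $X\sim F$. The definition involves no moments, does not require $F$ or $G$ to be symmetric, and is invariant under invertible linear maps. Each of the following produces an expansion:

- multiplying any random vector by a factor $s\ge1$, which may be random and depend on the vector;
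- adding a positive semidefinite matrix to the scatter matrix of an elliptical law (Fefferman et al., 1972);
- adding arbitrary independent noise to a symmetric log-concave vector (Anderson, 1955);
- increasing the scales of some coordinates, when the coordinates are independent, symmetric and unimodal (Kanter, 1977).

The first result says that every Mahalanobis depth responds to an expansion, wherever the expansion takes place.

**Theorem 1.** *Let $G$ be an expansion of $F$ and let $\Sigma$ be positive definite. Let $S=-S$ be any closed set, and let $S^r$ be its closed $r$-neighbourhood in $\|\cdot\|_\Sigma$. Suppose that $F\{x:a<\|x\|_\Sigma^2\le a+mr^2\}\ge1-\varepsilon$ for some real $a$ and positive integer $m$. Then*
$$\rho_{\mathcal D_\Sigma}(F,G)\ge\frac{\big(F(S)-G(S^r)-\varepsilon\big)_+^2}{2m}.$$

Letting $r$ and $\varepsilon$ tend to zero shows that $\rho_{\mathcal D_\Sigma}(F,G)>0$ unless $F$ and $G$ agree on all symmetric Borel sets. The next result needs no choice of $\Sigma$ and no information about the distributions.

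**Theorem 2.** *If $G$ is an $(\eta,\delta)$-expansion of $F$, then*
$$\sup_H\,\big(F(H)-G(H)\big)\ge\frac{\eta^2\delta}{8\pi d},$$
*where $H$ ranges over the closed halfspaces.*

## 3 Proposed change-point algorithms

Both algorithms examine all windows $I(k,h)=\{k-2h+1,\dots,k+2h\}\subset\{1,\dots,N\}$. The left half of a window ends at $k$. Each half contains $h$ odd and $h$ even indices. A window *straddles* $k_j$ if it contains both $k_j$ and $k_j+1$.

Each algorithm declares some windows significant. It goes through these in order of increasing $h$, breaking ties by $k$, and retains a window if it is disjoint from those already retained. This follows the narrowest-over-threshold principle of Baranowski et al. (2019). The number retained is $\hat\ell$. The only input is a level $\alpha\in(0,1)$.

### 3.1 A depth rank scan

We use a projection estimator of scatter, of the type introduced by Maronna et al. (1992). Given $2h$ observations, let $Q(u)$ be the $\lceil3h/2\rceil$-th smallest of the values $|u^\top X_i|$. Define the *distortion* of a positive definite $\Sigma$ as
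$$\sup_{u\ne0}\ \max\left\{\frac{Q(u)}{\sqrt{u^\top\Sigma u}},\ \frac{\sqrt{u^\top\Sigma u}}{Q(u)}\right\}.$$
Let $\widehat\Sigma$ be a measurably chosen matrix whose distortion is at most twice the infimum, or the identity if the infimum is infinite.

**Algorithm 1.**

1. In each window, compute $\widehat\Sigma$ from the combined odd observations.
2. Let $\widehat R_i$ be the mid-ranks of the depths $\mathcal D_{\widehat\Sigma}(X_i)$ among the even observations in the window.
3. Put $Z=h^{-2}\sum_i\big(\widehat R_i-\tfrac{2h+1}2\big)$, summing over even $i$ in the left half. The window is significant if $|Z|>\tau_1(h):=\sqrt{\log(4N^2/\alpha)/h}$.
4. Return the centres $k$ of the retained windows.

### 3.2 A halfspace scan

The second algorithm uses the halfspace distance (see Beran and Millar, 1986). Put
$$\tau_2(h)=C_0\sqrt{\{d+\log(N/\alpha)\}/h},$$
where $C_0$ is an absolute constant fixed in Appendix A.2.

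**Algorithm 2.**

1. In each window, let $\widehat F_L$ and $\widehat F_R$ be the empirical distributions of the odd observations in the two halves.
2. The window is significant if $\max_H|\widehat F_L(H)-\widehat F_R(H)|>4\tau_2(h)$.
3. In each retained window, let $H$ be a maximizing halfspace or its complement, chosen so that $\widehat F_L(H)>\widehat F_R(H)$. Put $\bar p=\{\widehat F_L(H)+\widehat F_R(H)\}/2$.
4. Return an index $m$ in that window maximizing $\sum_{i\le m}(\mathbf 1\{X_i\in H\}-\bar p)$, where $i$ runs over the even indices of the window.

## 4 Consistency and optimality of the algorithms

**Assumption 1.** For each $j\le\ell$, one of $F_j,F_{j+1}$ is an $(\eta,\delta)$-expansion of the other.

**Assumption 2.** Each $F_j$ is *$L$-regular*: there is an invertible matrix $A$, which may depend on $j$, such that for $X\sim F_j$ and every unit vector $u$,
$$\Pr\big(L^{-1}<|u^\top AX|\le L\big)\ge1-\delta/8,\qquad \Pr\big(\|AX\|\le L\sqrt d\big)\ge1-\delta/8 .$$

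**Assumption 3.** Each $F_j$ has an even log-concave density.

Assumption 2 requires no moments. It holds with $L$ independent of $d$ for Gaussian scale mixtures with a fixed mixing law, such as the multivariate $t$ and Cauchy laws. Vectors with independent Cauchy coordinates are covered by Theorem 4, which uses Assumption 1 alone.

**Theorem 3.** *Under Assumptions 1 and 2, there is a constant $C=C(\eta,\delta,L)$ such that, if $\Delta\ge Cd^2\log(N/\alpha)$, Algorithm 1 satisfies*
$$\Pr\Big(\hat\ell=\ell,\ \max_{j\le\ell}|\hat k_j-k_j|\le Cd^2\log(N/\alpha)\Big)\ge1-\alpha .$$
*Under Assumptions 1 and 3, the same holds with $d$ in place of $d^2$ and $C=C(\eta,\delta)$.*

**Theorem 4.** *There is an absolute constant $C$ such that, under Assumption 1, if*
$$\Delta\ge\frac{Cd^2\{d+\log(N/\alpha)\}}{\eta^4\delta^2},$$
*then Algorithm 2 satisfies*
$$\Pr\Big(\hat\ell=\ell,\ \ |\hat k_j-k_j|\le\frac{Cd^2\log(4\ell/\alpha)}{\eta^4\delta^2}\ \text{ for all }j\le\ell\Big)\ge1-\alpha .$$

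Halfspaces form a translation invariant class. Theorem 4 therefore remains true when each expansion takes place about its own unknown centre.

For lower bounds we consider the easiest detection problem, in which there are $2n$ observations and the only possible change is at time $n$. For a class $\mathcal C$ of distributions, let $n^*(\mathcal C)$ be the least $n$ for which some test has both of the following properties:

- it rejects with probability at most $1/4$ whenever $F_1=F_2\in\mathcal C$;
- it rejects with probability at least $3/4$ whenever $F_1,F_2\in\mathcal C$ and $F_2$ is an $(\eta,\delta)$-expansion of $F_1$.

**Theorem 5.** *Let $\eta\le1/10$, $\delta\le1/100$ and $L\ge3000/\delta$.*

*(a) For fixed $\eta,\delta,L$, as $d\to\infty$,*
$$n^*(\text{symmetric log-concave})\asymp d,\qquad n^*(L\text{-regular})\asymp d^2,\qquad n^*(\text{all})\asymp d^3 .$$

*(b) There are absolute constants $c,C,d_0>0$ such that, for $d\ge d_0$ and $\delta\ge e^{-cd}$,*
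$$\frac{cd^3}{\delta^2}\le n^*(\text{all})\le\frac{Cd^3}{\eta^4\delta^2}.$$

*(c) Under the conditions of (b), let $t=\lfloor cd^2/\delta^2\rfloor$ and $6t\le N\le e^{cd}$. For every estimator $\hat k$, there is a single $(\eta,\delta)$-expansion between $L$-regular laws, at some $k_1\in[N/3,2N/3]$, for which $\Pr(|\hat k-k_1|\ge t/2)\ge1/4$.*

Thus, for fixed $\eta,\alpha,\ell$ and $N\le e^{cd}$, both the spacing condition and the location error in Theorem 4 are optimal in $d$ and $\delta$. In particular, the order $1/d$ in Theorem 2 cannot be improved. The spacing conditions of Theorem 3 are optimal up to the factor $\log N$.

One might hope that a better depth function would make Algorithm 2 unnecessary. The last theorem shows that, for arbitrary distributions, no depth of the combined distribution has a mean rank shift bounded below by a fixed power of $\delta/d$.

**Theorem 6.** *Let $\mathcal D$ be any depth function and let $1\le s\le d$ be an integer. There is a $(1,2^{-s})$-expansion $G$ of some $F$ such that, with $F_*=(F+G)/2$,*
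$$\big|\rho_{\mathcal D(\cdot\,;F_*)}(F,G)\big|\le2\binom ds^{-1/2}.$$

We have not determined the optimal dependence on $\eta$. Algorithm 1 uses the common centre, and we do not claim that either algorithm runs in time polynomial in $d$.

## A Proofs

For nonempty $K\in\mathcal K$, the sets $(K\cap m\mathbb B)+m^{-1}\mathbb B$ are unit balls of norms, and their indicators converge pointwise to that of $K$ as $m\to\infty$. We may therefore verify the order, and approximate the left side of (1), using unit balls of norms only.

### A.1 The population inequalities

Put $\psi(t)=(F-G)\{x:\|x\|^2\le t\}$. If $G$ is an expansion of $F$, then $\psi\ge0$.

**Lemma 1.** *Let $G$ be an expansion of $F$, let $S=-S$ be closed, and put $S^r=S+r\mathbb B$. For real $t$ let $A_t=\{x:t-r^2<\|x\|^2\le t\}$. Then*
$$\psi(t)\ge F(S\cap A_t)-G(S^r\cap A_t).$$

*Proof.* We may assume that $S$ is nonempty. Define
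$$f(x)=\|x\|^2+\big(r^2-\operatorname{dist}(x,S)^2\big)_+=\max\Big\{\|x\|^2,\ r^2+\sup_{y\in S}\big(2x^\top y-\|y\|^2\big)\Big\}.$$
The second form shows that $f$ is convex; this device is due to Asplund (1969). Since $f$ is also even and continuous, $K=\{f\le t\}$ belongs to $\mathcal K$.

The set $K$ lies inside the ball $\{\|x\|^2\le t\}$. Let $E$ be the rest of that ball. We have $f=\|x\|^2+r^2$ on $S$, $f=\|x\|^2$ outside $S^r$, and $f\le\|x\|^2+r^2$ everywhere. Hence $S\cap A_t\subset E\subset S^r\cap A_t$. The claim follows from
$$\psi(t)=(F-G)(K)+(F-G)(E)\ge(F-G)(E).\qquad\square$$

*Proof of Theorem 1.* By linear invariance take $\Sigma=I$. Let $\mu$ be the law of $\|X\|^2$ for $X\sim F$. Conditioning on $X$ and subtracting $\rho_{\mathcal D_I}(F,F)=0$ gives
$$\rho_{\mathcal D_I}(F,G)=\int\frac{\psi(t)+\psi(t-)}2\,d\mu(t). \tag{2}$$
For $i=1,\dots,m$ put $t_i=a+ir^2$, $J_i=(t_i-r^2,t_i]$ and
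$$\nu_i=F(S\cap A_{t_i})-G(S^r\cap A_{t_i}).$$
Then $\nu_i\le\mu(J_i)$ and $\sum_i\nu_i\ge F(S)-\varepsilon-G(S^r)$. Lemma 1 gives $\psi(t_i)\ge\nu_i$.

The increase of $\psi$ over any interval is at most the $\mu$-measure of that interval. Since also $\psi\ge0$, for $t\in J_i$ and $u\in[0,1]$ we have
$$u\psi(t-)+(1-u)\psi(t)\ge\big(\nu_i-\mu((t,t_i])-u\,\mu(\{t\})\big)_+ .$$
By the randomized probability integral transform, the map $(t,u)\mapsto\mu((t,t_i])+u\mu(\{t\})$ carries $d\mu\,du$ on $J_i\times[0,1]$ to Lebesgue measure on $[0,\mu(J_i)]$. Thus $J_i$ contributes at least $(\nu_i)_+^2/2$ to (2). The integrand in (2) is nonnegative, so summing over $i$ and applying the Cauchy–Schwarz inequality completes the proof. $\square$

*Proof of Theorem 2.* Let $K$ be the unit ball of a norm. By John's theorem, after a linear map we have $\mathbb B\subset K\subset\sqrt d\,\mathbb B$, and so $K+\eta\mathbb B\subset(1+\eta)K$.

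Apply Lemma 1 with $S=K$ and $r=\eta$. A point $x$ lies in $A_t$ exactly when $t\in[\|x\|^2,\|x\|^2+\eta^2)$. For $x\in K$ this interval is contained in $[0,2d]$. Integrating over $t$ gives
$$\int_0^{2d}\psi(t)\,dt\ge\eta^2\big\{F(K)-G((1+\eta)K)\big\}.$$

Now take independent $g\sim\mathcal N(0,I)$ and $g_0\sim\mathcal N(0,1)$. The random slab $\{x:|g^\top x|\le\sqrt{2d}\,|g_0|\}$ contains $x$ with probability $\Pr(\|x\|^2\le2d\xi^2)$, where $\xi$ is standard Cauchy. Its expected $(F-G)$-measure is therefore $\mathrm E\,\psi(2d\xi^2)$. On $(0,2d]$, the density of $2d\xi^2$ is
$$\frac1{\pi\sqrt{2dt}\,\{1+t/(2d)\}}\ge\frac1{4\pi d}.$$
Since $\psi\ge0$, some slab has $(F-G)$-measure at least $\eta^2\{F(K)-G((1+\eta)K)\}/(4\pi d)$.

The indicator of a slab equals $\mathbf 1_{H_1}+\mathbf 1_{H_2}-1$ for two closed halfspaces. One of them has at least half the $(F-G)$-measure of the slab. Take the supremum over $K$. $\square$

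### A.2 Guarantees for the algorithms

Halfspaces have VC dimension $d+1$. For $h$ independent observations, the largest deviation of a halfspace frequency from its expectation therefore has mean at most $C\sqrt{d/h}$. It exceeds its mean by $t$ with probability at most $e^{-2ht^2}$. These follow from symmetrization, chaining and the bounded differences inequality (Boucheron et al., 2013), none of which needs identical distributions.

By a union bound, we can fix $C_0$ so that the following event $\mathcal E$ has probability at least $1-\alpha/2$: in each half of each window, every halfspace frequency among the odd observations is within $\tau_2(h)$ of its expectation.

**Lemma 2.** *Suppose that $\Delta\ge6h_*$, that every significant window straddles a change-point, and that every $I(k_j,h_*)$ is significant. Then $\hat\ell=\ell$. Moreover, the $j$-th retained window from the left has $h\le h_*$ and straddles $k_j$ only.*

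*Proof.* Retained windows are disjoint, so $\hat\ell\le\ell$. The window $I(k_j,h_*)$ meets a retained window with $h\le h_*$, possibly itself. That window lies in $(k_j-6h_*,k_j+6h_*)$, so the only change-point it can straddle is $k_j$. Different $j$ thus give different retained windows. $\square$

*Proof of Theorem 3.* Condition on the odd observations. Then $Z$ is a centred Mann–Whitney statistic, and changing one even observation changes it by at most $1/h$. It deviates from its conditional mean by more than $t$ with probability at most $2e^{-ht^2}$. Hence, with probability at least $1-\alpha/2$, every $Z$ is within $\tau_1(h)$ of its conditional mean. We work on this event and on $\mathcal E$.

A window that straddles no change has conditional mean zero, so it is not significant. Consider $I(k_j,h_*)$, where $h_*\le\Delta/6$ and $\tau_2(h_*)\le1/16$. Call the two distributions $F$ and $G$, with $G$ the expansion. The conditional mean of $Z$ is $\pm\rho$, where $\rho=\rho_{\mathcal D_{\widehat\Sigma}}(F,G)$. Distortions and Mahalanobis depths transform naturally under linear maps, so we may suppose that $G$ is $L$-regular with $A=I$.

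We first bound $\widehat\Sigma$. On $\mathcal E$, slab frequencies in each half are accurate to within $1/8$. Fix a unit vector $u$. By the order, $F$ as well as $G$ gives mass at least $7/8$ to $\{|u^\top x|\le L\}$. So at least $3/4$ of the odd observations lie in this slab. At most a fraction $\frac12+\frac12(\frac18+\frac18)<\frac34$ lie in $\{|u^\top x|\le1/L\}$. Thus $1/L<Q(u)\le L$.

It follows that the identity has distortion at most $L$, and $\widehat\Sigma$ has distortion at most $2L$. With $\Lambda=2L^2$,
$$\Lambda^{-1}\|x\|\le\|x\|_{\widehat\Sigma}\le\Lambda\|x\|. \tag{3}$$

Next let $K$ satisfy (1) and put $r_0=\eta/(2L)$. If $K\supset(2L)^{-1}\mathbb B$, then $K+r_0\mathbb B\subset(1+\eta)K$. Otherwise, by separation, $K\subset\{|u^\top x|\le1/(2L)\}$ for some unit $u$. In that case $G(K+r_0\mathbb B)\le\delta/8$, while $F(K)\ge\delta$. In both cases
$$F(K)-G(K+r_0\mathbb B)\ge7\delta/8 .$$

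Apply Theorem 1 with $S=K$, $r=r_0/\Lambda$ and $\varepsilon=\delta/8$. By (3), $S^r\subset K+r_0\mathbb B$, so $\rho\ge(3\delta/4)^2/(2m)$. By regularity of $G$, the order and (3), we have $\|X\|_{\widehat\Sigma}^2\le\Lambda^2L^2d$ with $F$-probability at least $1-\delta/8$. We may thus take $m\le\Lambda^2L^2d/r^2+2$, which gives $\rho\ge c(\eta,\delta,L)/d$.

Let $h_*=\lceil C'd^2\log(N/\alpha)\rceil$ with $C'$ large. Then $\tau_2(h_*)\le1/16$ and $\rho>2\tau_1(h_*)$, so the window is significant. Lemma 2 gives $\hat\ell=\ell$ and $|\hat k_j-k_j|\le2h_*$.

Under Assumption 3, transform so that $G$ has identity covariance. A log-concave density on the line is bounded by the reciprocal of its standard deviation. With Markov's inequality, this shows that $G$ is $L$-regular with $A=I$ and $L=24/\delta$. The argument above applies, and we need only improve $m$.

We use two results about an isotropic log-concave law $\mu$ on $\mathbb R^d$. Here $\|\cdot\|_{H^{-1}(\mu)}$ is the norm on mean-zero functions dual to $(\int\|\nabla g\|^2d\mu)^{1/2}$.

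- If $f\in H^1(\mu)$ is smooth and $\int\nabla f\,d\mu=0$, then $\operatorname{Var}_\mu f\le\sum_i\|\partial_if\|^2_{H^{-1}(\mu)}$ (Barthe and Klartag, 2020).
- $\sum_i\|x_i\|^2_{H^{-1}(\mu)}\le Cd$ for an absolute constant $C$ (Klartag and Lehec, 2025, Theorem 1.4).

Diagonalizing a symmetric matrix $M$ and combining these gives $\operatorname{Var}_\mu(x^\top Mx)\le4C\|M\|_{\rm op}^2d$.

The order implies $\operatorname{Cov}(F)\preceq I$. By (3), $\operatorname{Var}_F\|X\|^2_{\widehat\Sigma}\le4C\Lambda^4d$. Chebyshev's inequality now permits $m\le C(\eta,\delta)\sqrt d$. Hence $\rho\ge c(\eta,\delta)/\sqrt d$, and $h_*=\lceil C'd\log(N/\alpha)\rceil$ suffices. $\square$

*Proof of Theorem 4.* Put $\gamma=\eta^2\delta/(8\pi d)$ and
$$h_*=\big\lceil49C_0^2\{d+\log(N/\alpha)\}/\gamma^2\big\rceil ,$$
where we may assume $C_0\ge1$. Then $\gamma/10\le\tau_2(h_*)\le\gamma/7$, and $\Delta\ge6h_*$ for large $C$.

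On $\mathcal E$, a window straddling no change has statistic at most $2\tau_2(h)$. By Theorem 2, the statistic of $I(k_j,h_*)$ is at least $\gamma-2\tau_2(h_*)>4\tau_2(h_*)$. So Lemma 2 applies.

Consider the retained window around $k_j$, with its set $H$ and level $\bar p$. Let $F_L$ and $F_R$ be the average distributions of the odd observations in its two halves. Significance and $\mathcal E$ give
$$F_L(H)>\bar p+\tau_2(h),\qquad F_R(H)<\bar p-\tau_2(h).$$
Both $F_L$ and $F_R$ are mixtures of $F_j$ and $F_{j+1}$, and $F_L$ puts at least as much weight on $F_j$ as $F_R$ does. Since $h\le h_*$, it follows that
$$F_j(H)\ge\bar p+\gamma_0,\qquad F_{j+1}(H)\le\bar p-\gamma_0,\qquad\gamma_0=\gamma/10 .$$

Condition on the odd observations. This fixes $\mathcal E$, the retained windows, $H$ and $\bar p$. Let $S_m$ be the sum of $\mathbf 1\{X_i\in H\}-\bar p$ over the first $m$ even indices of the window after $k_j$. By Hoeffding's lemma, $\exp(4\gamma_0S_m+2\gamma_0^2m)$ is a supermartingale.

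If $\hat k_j\ge k_j+2t$, then $S_m\ge0$ for some $m\ge t$. By the maximal inequality, this has probability at most $e^{-2\gamma_0^2t}$. The same bound holds to the left of $k_j$. Take $t=\lceil\log(4\ell/\alpha)/(2\gamma_0^2)\rceil$ and sum over $j$. $\square$

### A.3 A tool for constructing expansions

The order must be checked on every symmetric convex set. The next lemma makes this possible: for summands on widely separated scales, every such set behaves like a product set.

**Lemma 3.** *Let $V$ be zero or a random vector with a density on a linear subspace, and let $v_1,\dots,v_s$ be nonzero vectors. Let $W_1,\dots,W_s$ be independent of each other and of $V$, with $\log W_j$ uniform on $[0,\Gamma]$. As $\Gamma\to\infty$, uniformly over unit balls $K$ of norms,*
$$\Pr\Big(V+\sum_jW_jv_j\in K\Big)=\Pr(V\in K)\prod_j\Pr(W_jv_j\in K)+o(1).$$

*Proof.* Let $\|\cdot\|_K$ be the norm, and put $b_0=\|V\|_K$ and $b_j=W_j\|v_j\|_K$. Fix $\Theta>2s+1$. For $j\ge1$, the variable $\log b_j$ is independent of the others and has density at most $1/\Gamma$. So, outside an event of probability at most $2s(s+1)\Gamma^{-1}\log\Theta$, each $b_j$ with $j\ge1$ differs by a factor of at least $\Theta$ from $1$ and from every other $b_i$. Suppose this holds.

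If $b_j>1$ for some $j\ge1$, then the largest of $b_0,\dots,b_s$ is at least $\Theta$, and at least $\Theta$ times each of the others. The norm of the sum is then at least $\Theta-s>1$. Otherwise the norm of the sum is within $t=s/\Theta$ of $b_0$.

Hence, unless $|b_0-1|\le t$, the sum lies in $K$ exactly when every summand does. This exception is impossible if $V=0$. Otherwise its probability is at most the total variation distance between $V/(1+t)$ and $V/(1-2t)$. That distance does not depend on $K$, and it tends to zero with $t$ because $V$ has a density. Let $\Gamma\to\infty$ and then $\Theta\to\infty$. $\square$

An approximate order can be made exact. Suppose that $F^\circ,G^\circ$ have bounded supports and that $F^\circ(K)\ge G^\circ(K)-\zeta/d$ for all unit balls $K$ of norms. Choose $R$ so that the convex hull of $\pm Re_1,\dots,\pm Re_d$ contains both supports. Let $\Upsilon_R$ be uniform on these $2d$ points, let $\Upsilon_0$ be the point mass at the origin, and put
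$$F=(1-\zeta)F^\circ+\zeta\Upsilon_0,\qquad G=(1-\zeta)G^\circ+\zeta\Upsilon_R. \tag{4}$$
Then $G$ is an expansion of $F$. Indeed, if $K$ contains all $2d$ points then $F(K)=1$, and otherwise $\Upsilon_R(K)\le1-1/d$. Moreover, the left side of (1) for $(F,G)$ is at least $1-\zeta$ times its value for $(F^\circ,G^\circ)$.

### A.4 The minimax rates

*Proof of Theorem 5.* For the upper bounds, use the single window $I(n,\lfloor n/2\rfloor)$ with $\alpha=1/4$. No union bound over windows is needed, so $N$ can be replaced by a constant in $\tau_1$ and $\tau_2$. The proofs of Theorems 3 and 4 then give the stated sample sizes.

For each lower bound on $n^*$, it suffices to find a mixture of alternatives at total variation distance less than $1/2$ from a null law. We use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. We also use the sub-Gaussian bound
$$\mathrm E\exp\{y(\sigma^\top\tilde\sigma/p)^2\}\le(1-2y/p)^{-1/2},\qquad 0\le y<p/2, \tag{5}$$
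for independent uniform $\sigma,\tilde\sigma\in\{\pm1\}^p$.

**Step 1: log-concave laws.** This is the usual spiked Gaussian calculation (see Cai and Ma, 2013). Take $F=\mathcal N(0,I)$ and $G=\mathcal N(0,I+vv^\top/2)$, with $v$ uniform on $\{\pm d^{-1/2}\}^d$. Then $G$ is an expansion of $F$, and $K=\{|v^\top x|\le1\}$ gives $F(K)-G(1.1K)>0.05$. By (5),
$$1+\chi^2=\mathrm E\{1-(v^\top\tilde v)^2/4\}^{-n/2}\le\mathrm E\,e^{n(v^\top\tilde v)^2/6}\le\{1-n/(3d)\}^{-1/2}.$$
Hence $n^*\ge cd$.

**Step 2: a hidden expansion.** Each observation will carry a visible address. The expansion switches on one coordinate, chosen by a hidden function of that address.

Put $q=\lfloor d/3\rfloor$ and $p=d-2q\ge q$. For large $d$ there is a set $\mathcal A\subset\{\pm1\}^q$ of $M=\lfloor\exp(10^{-5}q)\rfloor$ *addresses* with
$$|a^\top b|\le q/100\quad(a\ne b),\qquad \frac1M\sum_{a\in\mathcal A}aa^\top\preceq2I .$$
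Independent uniform vectors have both properties with probability tending to one. The first follows from Hoeffding's inequality. The second follows from $\mathrm E\|M^{-1}\sum aa^\top-I\|_{\rm F}^2\le q^2/M$.

Let $\kappa=100\delta$. Independently for each address $a$, draw a uniform coordinate $\iota(a)\in\{1,\dots,q\}$, and independently declare $a$ *active* with probability $\kappa$. These are hidden parameters, shared by all observations. Call them *good* if the fraction of active addresses is at least $\kappa/2$. By Chebyshev's inequality, this fails with probability at most $4/(\kappa M)$.

Let $w(m)\propto\min(m+1,q-m)^2$ be a probability mass function on $\{0,\dots,q-1\}$, extended by zero. Define laws $P_+$ and $P_-$ on $\mathbb R^{2q}$ as follows.

1. Draw a uniform address $a$, a size $m\sim w$, and a uniform $m$-subset $T$ of $\{1,\dots,q\}\setminus\{\iota(a)\}$.
2. If $a$ is active, set $\beta=0$ under $P_+$ and $\beta=1$ under $P_-$. If $a$ is inactive, let $\beta$ be a fair bit. If $\beta=1$, add $\iota(a)$ to $T$.
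3. With $U_0,\dots,U_q$ and the coordinates of $\xi$ independent and uniform on $[-1,1]$, output
$$V=\Big(U_0a,\ \sum_{j\in T}U_je_j\Big)+\frac{\xi}{100}.$$

Given $a$ and the initial set $T$, the vector with $\beta=0$ has an even log-concave density. Setting $\beta=1$ adds an independent vector to it. Anderson's (1955) inequality states that $\Pr(V+y\in K)\le\Pr(V\in K)$ for such $V$, every $y$ and every $K\in\mathcal K$. So $P_-$ is an expansion of $P_+$.

To bound the size of this expansion, let
$$K_0=\big\{(x,z):\ 2|a^\top x|/q+|z_{\iota(a)}|\le1.05\ \text{ for every active }a\big\}.$$
If $V$ has address $b\ne a$, the expression for $a$ is at most $0.02+0.02+1.01=1.05$. Observations with inactive addresses therefore always lie in $K_0$.

If $b$ is active, only its own constraint matters. Its expression is within $0.03$ of $2|U_0|+\beta|U_{\iota(b)}|$. Thus
$$\Pr(V\in K_0\mid b,\beta=0)\ge\Pr(2|U_0|\le1.02)=0.51,$$
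$$\Pr(V\in1.1K_0\mid b,\beta=1)\le\Pr(2|U_0|+|U_1|\le1.185)=0.3425 .$$
The difference exceeds $1/6$. For good parameters,
$$P_+(K_0)-P_-((1+\eta)K_0)\ge\kappa/12 . \tag{6}$$

**Step 3: what the observations reveal.** Consider $N$ observations, each drawn from $P_+$ or $P_-$, and average over the hidden parameters. Compare this with the *redrawn model*, in which $\iota(a)$ and the activity of $a$ are drawn afresh for each observation. The two models can be coupled to agree unless an address repeats. After conditioning the parameters to be good, their total variation distance is at most
$$N^2/M+4/(\kappa M). \tag{7}$$
For small $c$, this tends to zero uniformly over $\delta\ge e^{-cd}$ and $N\le d^3e^{2cd}$. This range covers every case below.

In the redrawn model the observations are independent, and $\Pr(\beta=1)=(1\mp\kappa)/2$ under $P_\pm$. Given $a$, $m$ and $\beta$, the final set $T$ is uniform among sets of size $m+\beta$. So $V$ is generated from $|T|$ by a mechanism that does not depend on the sign. The mass function of $|T|$ under $P_\pm$ is $\bar w(1\pm\kappa\varphi)$, where
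$$\bar w(m)=\frac{w(m)+w(m-1)}2,\qquad\varphi(m)=\frac{w(m)-w(m-1)}{w(m)+w(m-1)},\qquad0\le m\le q .$$
We have $\sum\bar w\varphi=0$. The normalizing constant of $w$ is at least $\int_0^q\min(t,q-t)^2dt=q^3/12$. Hence
$$\theta^2:=\sum_m\bar w(m)\varphi(m)^2\le\sum_m\Big(\sqrt{w(m)}-\sqrt{w(m-1)}\Big)^2\le\frac{12(q+1)}{q^3}\le\frac{24}{q^2}. \tag{8}$$
Let $P_0$ be the law of $V$ generated by the same mechanism from $|T|\sim\bar w$.

**Step 4: regular laws, and part (c).** Append to $V$ another $p$ independent coordinates, uniform on $[-0.01,0.01]$. Let $F,G,F_0$ be the laws on $\mathbb R^d$ obtained in this way from $P_+,P_-,P_0$. Anderson's inequality applies as before. By (6), $G$ is an $(\eta,\delta)$-expansion of $F$ for good parameters.

Under each of these three laws, $\|X\|\le1.01\sqrt d$ and $\mathrm E(u^\top X)^2\le1$ for unit $u$. The uniform noise contributes to $u^\top X$ an independent log-concave summand with variance $10^{-4}/3$. So the density of $u^\top X$ is at most $174$. All three laws are therefore $L$-regular with $A=I$, because $348/L+1/L^2\le\delta/8$.

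In the redrawn model, the divergence of $2n$ observations from $F_0^{\otimes2n}$ satisfies
$$1+\chi^2\le(1+\kappa^2\theta^2)^{2n}.$$
By (7) and (8), $n^*(L\text{-regular})\ge cd^2/\delta^2$.

For (c), compare a change from $F$ to $G$ at $\lceil N/3\rceil$ with one at $\lceil N/3\rceil+t$. In the redrawn model only $t$ observations differ in law. Under either hypothesis, their divergence from $F_0^{\otimes t}$ is at most $(1+\kappa^2\theta^2)^t-1$. By (7), (8) and the triangle inequality, the two mixtures are within total variation distance $1/2$ when $c$ is small and $d$ is large. No estimate is at distance less than $t/2$ from both locations. So one of the two error probabilities is at least $1/4$.

**Step 5: arbitrary laws.** We gain another factor $d$ by hiding the sign in $P_\pm$ behind a planted partition. The second moment calculation is of the kind used by Mossel et al. (2015).

Draw a further hidden parameter $\sigma$ uniformly from $\{\pm1\}^p$. For each observation, draw independent uniform indices $I,J\in\{1,\dots,p\}$ and independent $W,W'$ as in Lemma 3. Output
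$$X=(V,\ We_I+W'e_J)\in\mathbb R^{2q}\times\mathbb R^p .$$
Under $F^\circ$, the vector $V$ has law $P_{\sigma_I\sigma_J}$. Under $G^\circ$, it has law $P_{-\sigma_I\sigma_J}$.

Let $K$ be the unit ball of a norm. Put $\lambda_j=\Pr((0,We_j)\in K)$ and $K'=\{v:(v,0)\in K\}$. Lemma 3 gives
$$(F^\circ-G^\circ)(K)=\Big(\frac1p\sum_j\sigma_j\lambda_j\Big)^2(P_+-P_-)(K')+o(1).$$
The error is uniform in $K$ and in the finitely many values of the hidden parameters. The main term is nonnegative by Step 2. Take $\zeta=1/(100n)$, choose $\Gamma$ large enough, and define $F,G$ by (4). Then $G$ is an expansion of $F$.

Let $E$ be the span of those $e_j$ for which $\sigma_j$ has the more common sign, with ties broken arbitrarily. The second block of $X$ lies in $E$ with probability at least $1/4$, and on this event $\sigma_I\sigma_J=1$. For good parameters, (6) shows that $K=K_0\times E$ satisfies
$$F(K)-G((1+\eta)K)\ge\frac12\cdot\frac14\cdot\frac\kappa{12}\ge\delta .$$

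Replacing $F,G$ by $F^\circ,G^\circ$ changes the law of the $2n$ observations by at most $2n\zeta=0.02$ in total variation. Passing to the redrawn model costs (7). In that model $\sigma$ is still shared by all observations, and each observation is generated from $(I,J,|T|)$ by a fixed mechanism.

Take as the null law the one in which $|T|\sim\bar w$ independently of $(I,J)$. Relative to it, the triple has density $1\pm\kappa\sigma_I\sigma_J\varphi(|T|)$, with the plus sign before the change. By (5), the mixture over $\sigma$ satisfies
$$1+\chi^2\le\mathrm E\Big\{1+\kappa^2\theta^2\big(\sigma^\top\tilde\sigma/p\big)^2\Big\}^{2n}\le\big(1-4n\kappa^2\theta^2/p\big)^{-1/2}.$$
By (8), this is as close to one as we wish when $n\le cd^3/\delta^2$ and $c$ is small. This proves (b) and completes (a). $\square$

**Remark.** The addresses also show why the order is essential. Split $\mathcal A$ at random into two halves, and let $F$ and $G$ be uniform on them. Let $K$ be defined by $|a^\top x|\le q/100$ for all $a$ in the second half. Then $F(K)=1$ and $G(2K)=0$, so (1) holds with $\eta=\delta=1$. Given that no address repeats, however, the observations have the same law as when all are uniform on $\mathcal A$. Detection therefore requires at least order $\sqrt M$ observations, which is exponential in $d$.

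### A.5 The limits of combined-sample depth

*Proof of Theorem 6.* Let $X=\sum_{j=1}^d\beta_jW_je_j$, where the $\beta_j$ are independent fair bits and the $W_j$ are as in Lemma 3. For an $s$-subset $T$ of $\{1,\dots,d\}$, put $\chi_T=\prod_{j\in T}(-1)^{\beta_j}$. Let $F_T^\circ$ and $G_T^\circ$ be the laws of $X$ given $\chi_T=1$ and $\chi_T=-1$.

With $\lambda_j=\Pr(W_je_j\in K)$, Lemma 3 gives
$$(F_T^\circ-G_T^\circ)(K)=2\prod_{j\in T}\frac{1-\lambda_j}2\prod_{j\notin T}\frac{1+\lambda_j}2+o(1),$$
and the main term is nonnegative. Apply (4) with $\zeta=\frac12\binom ds^{-1/2}$, using the same $\Gamma$ and $R$ for all $T$. We obtain expansions $G_T$ of $F_T$.

The subspace $\{x:x_j=0\text{ for }j\in T\}$ has mass $2^{1-s}$ under $F_T^\circ$ and mass zero under $G_T^\circ$. So $G_T$ is a $(1,2^{-s})$-expansion of $F_T$.

The combined law $F_*=(F_T+G_T)/2$ does not depend on $T$. Neither does the function
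$$r(x)=F_*\{y:\mathcal D(y;F_*)<\mathcal D(x;F_*)\}+\tfrac12F_*\{y:\mathcal D(y;F_*)=\mathcal D(x;F_*)\}\in[0,1].$$
Writing $\rho_T=\rho_{\mathcal D(\cdot\,;F_*)}(F_T,G_T)$, we have $\rho_T=\int r\,d(F_T-G_T)$. Therefore
$$|\rho_T|\le2\,|\mathrm E\,r(X)\chi_T|+\zeta .$$
The variables $\chi_T$ are orthonormal and have mean zero. Bessel's inequality gives
$$\sum_T\{\mathrm E\,r(X)\chi_T\}^2\le\operatorname{Var}r(X)\le\tfrac14 .$$
Hence some $T$ has $|\rho_T|\le\binom ds^{-1/2}+\zeta\le2\binom ds^{-1/2}$. $\square$
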